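# Explicit and Mesh-Independent Convergence Rates of Dirichlet–Neumann and Neumann–Neumann Waveform Relaxation for Subdiffusion Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dirichlet–Neumann (two subdomains) and Neumann–Neumann (many subdomains) waveform relaxation for distributed control of 1D subdiffusion and diffusion equations, with regularization parameter $\sigma$. The estimates of Sana and Mandal assume that a time-discrete matrix is diagonalizable. They contain its eigenvector condition number and a spectral quantity $\lambda$, neither of which is estimated. We remove the assumption and, after scaling the adjoint by $\sigma^{-1/2}$, replace both quantities by explicit ones.

For the time-continuous problem, and at the interior nodes of the uniform L1 scheme, the $L^2$ estimates hold with constant $1$ and $\lambda=(4\sigma)^{-1/4}$. This value is optimal as $\sigma\to0$. At the interior nodes of the usual uniform, one-sided and both-sided graded meshes, the maximum norm estimates hold with constant $100$ and $\lambda=\sigma^{-1/4}/30$, for every order $\alpha\in(0,1]$, time horizon and number of steps. The proof uses a maximum principle for the product of the left and right L1 matrices. We also reduce the Neumann–Neumann factor, doubling its exponent when the diffusion coefficient is constant or the algorithm is suitably weighted.

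## 1. Introduction

The starting point of this article is the work of Sana and Mandal [16] on Dirichlet–Neumann and Neumann–Neumann waveform relaxation (DNWR, NNWR) for subdiffusion control. They discretize in time by the L1 scheme and assume that the coupled state–adjoint matrix has a diagonalization $P\Lambda P^{-1}$. Their main theorems bound the interface errors by
$$\|\Pi^{(k)}\|_\infty\le \|P\|_\infty\|P^{-1}\|_\infty\,\rho(\lambda)^k\,\|\Pi^{(0)}\|_\infty,\qquad \lambda=\min_i\Re\sqrt{\Lambda_{ii}},\tag{1.1}$$
with explicit functions $\rho$. Diagonalizability is not proved, $P$ is not estimated, and $\lambda$ is computed numerically. Thus (1.1) does not show what happens when the mesh is refined, the horizon grows, or $\sigma$ decreases.

We prove $\|\Pi^{(k)}\|\le C\rho(\lambda)^k\|\Pi^{(0)}\|$ without diagonalizability, with the following constants.

| Case | Treatment of time | Norm | $C$ | $\lambda$ |
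|---|---|---|---|---|
| (A) | continuous, or L1 on a uniform mesh | $L^2$ or $\ell^2$ | $1$ | $(4\sigma)^{-1/4}$ |
| (B) | L1 on a one- or both-sided graded mesh with exponent in $[1,2/\alpha]$ | maximum | $100$ | $\sigma^{-1/4}/30$ |
| (C) | L1 on any mesh with steps at most $\tau_0(\alpha,T,\sigma)$ | maximum | $C(\alpha,T,\sigma)$ | $(4\sigma)^{-1/4}$ |

The adjoint is scaled by $\sigma^{-1/2}$, and discrete norms are taken over the interior time nodes. The two remaining end values are treated in Lemma 6.5. Our theorems also contain (1.1), with a strictly smaller NNWR factor. In case (A), for the decompositions specified in Theorems 7.1 and 8.1, the ratio of the worst-case error to our bound tends to $1$ as $\sigma\to0$.

For forward problems, DNWR and NNWR were analyzed by transforms in time in [5, 15], and recently in $L^2$ for DNWR in [2]. Those arguments use causality, which the optimality system lacks. Related work on control treats elliptic constraints [6], decomposition in time [7], Robin conditions for time-periodic problems [3], and a Lions-type method for time-fractional problems [11]. Spatial decay of perturbations in elliptic and parabolic control is studied in [8]. To our knowledge, (1.1) is the best previous estimate for the algorithms and problem considered here.

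Section 2 states the problem, and Sections 3 and 4 give the algorithms. Section 5 reduces the analysis to one decay estimate and proves it in cases (A) and (C). Section 6 treats graded meshes. Sections 7 and 8 contain the convergence theorems.

## 2. The subdiffusion control problem

Let $0<\alpha\le1$ and $T,\sigma>0$. We minimize $\frac12\|y-y_Q\|_{L^2}^2+\frac\sigma2\|u\|_{L^2}^2$ subject to
$$\partial_t^\alpha y=(\kappa y_x)_x+f+u\quad\text{in }(0,T)\times(x_0,x_N),$$
with initial and Dirichlet data. The optimal control is $u=-p/\sigma$, where $p$ solves the backward adjoint equation with source $y-y_Q$ [13]. Put
$$\mu=\sigma^{-1/2},\qquad q=\mu p,\qquad \lambda_*=\sqrt{\mu/2}=(4\sigma)^{-1/4}.$$
By linearity it suffices to study errors. Where $\kappa$ is constant, the error $X=(y,q)$ satisfies
$$\kappa X''=\mathbb LX,\qquad \mathbb L=\begin{pmatrix}L&\mu I\\-\mu I&R\end{pmatrix}.\tag{2.1}$$
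Here primes denote $x$-derivatives, and $L,R$ are the left and right time derivatives. Estimates for $(y,q)$ give estimates for $(y,p)$ with one extra factor $\max(\mu,\mu^{-1})$.

**Continuous time.** The Riemann–Liouville integral $I^\alpha$ is bounded and injective on $L^2(0,T)$. It is accretive because its kernel is positive, nonincreasing and convex. Hence $L=(I^\alpha)^{-1}$ is m-accretive, and $R=L^*$.

**The L1 scheme.** Let $0=t_0<\dots<t_{n+1}=T$ with $n\ge1$. Put $I_j=(t_{j-1},t_j)$, $\tau_j=|I_j|$ and $\omega(t)=t^{-\alpha}/\Gamma(1-\alpha)$. With $y_0=q_{n+1}=0$, the $n\times n$ matrices $L,R$ are
$$
\begin{aligned}
(Ly)_m&=\sum_{j=1}^m a_{mj}(y_j-y_{j-1}),& a_{mj}&=\frac1{\tau_j}\int_{I_j}\omega(t_m-t)\,dt,\\
(Rq)_i&=\sum_{m=i+1}^{n+1}b_{im}(q_{m-1}-q_m),& b_{im}&=\frac1{\tau_m}\int_{I_m}\omega(t-t_i)\,dt.
\end{aligned}\tag{2.2}
$$
These are the Caputo derivatives of the piecewise linear interpolants. Time reversal exchanges $L$ and $R$. For $\alpha=1$ we take the limits of the coefficients, which gives the implicit Euler scheme. Statements proved below using $\omega$ extend to $\alpha=1$ by continuity.

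The scheme of [16] also contains $y_{n+1}$ and $q_0$. They enter none of the equations at $t_1,\dots,t_n$, so the interior iteration is closed.

## 3. The Dirichlet–Neumann Waveform Relaxation algorithm

Let $\kappa=\kappa_i>0$ on $\Omega_i=(x_{i-1},x_i)$, $1\le i\le N$, and set
$$h_i=\frac{x_i-x_{i-1}}{\sqrt{\kappa_i}},\qquad h=\min_ih_i,\qquad r_i=\sqrt{\frac{\kappa_{i+1}}{\kappa_i}},\qquad\beta_i=\frac1{1+r_i}.$$
All subdomain functions below solve (2.1) and vanish at the outer endpoints $x_0,x_N$.

For DNWR let $N=2$. Given the interface error $\Pi^{(k-1)}$, impose successively
$$X_1(x_1)=\Pi^{(k-1)},\qquad \kappa_2X_2'(x_1)=\kappa_1X_1'(x_1),$$
and set $\Pi^{(k)}=\theta X_2(x_1)+(1-\theta)\Pi^{(k-1)}$. As in [16], we take $\theta=1-\beta_1$.

## 4. The Neumann–Neumann Waveform Relaxation algorithm

Let $N\ge2$. First solve the Dirichlet problems with data $\Pi_i^{(k-1)}$ at $x_i$, $1\le i<N$, and form the flux jumps
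$$J_i=\kappa_iX_i'(x_i)-\kappa_{i+1}X_{i+1}'(x_i).$$
Then compute corrections $\Xi_i$ with $\kappa_i\Xi_i'(x_i)=-\kappa_{i+1}\Xi_{i+1}'(x_i)=J_i$, and update by
$$\Pi_i^{(k)}=\Pi_i^{(k-1)}-\theta_i\big(\Xi_i(x_i)+\Xi_{i+1}(x_i)\big),\qquad\theta_i=(2+r_i+r_i^{-1})^{-1}.$$
These are again the parameters of [16]. We write $\|\Pi\|=\max_i\|\Pi_i\|$.

We also consider *weighted NNWR*, which uses the coefficient scaling of elliptic substructuring [18]:
$$\kappa_i\Xi_i'(x_i)=\beta_iJ_i,\qquad-\kappa_{i+1}\Xi_{i+1}'(x_i)=(1-\beta_i)J_i,$$
$$\Pi_i^{(k)}=\Pi_i^{(k-1)}-\beta_i\Xi_i(x_i)-(1-\beta_i)\Xi_{i+1}(x_i).$$
The two versions coincide when $\kappa$ is constant.

## 5. Auxiliary Results

We use the following standard fact [20, Ch. IX]. If $-A$ generates a contraction semigroup, then its principal square root satisfies $(\sqrt A)^2=A$, and
$$e^{-x\sqrt A}=\int_0^\infty\frac{x\,e^{-x^2/(4t)}}{2\sqrt\pi\,t^{3/2}}\,e^{-tA}\,dt\qquad(x>0)\tag{5.1}$$
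is a contraction semigroup.

Let $\mathbb L$ be an invertible m-accretive operator, or a matrix with no eigenvalue in $(-\infty,0]$, and put $B=\sqrt{\mathbb L}$. We call $(C,\lambda)$, with $\lambda>0$, a **decay pair** for a given norm if
$$\|e^{-xB}\|\le Ce^{-\lambda x}\qquad(x\ge0).$$
Under the hypothesis of [16], the constants in (1.1) form a decay pair for the matrix used there.

For a series $f(\zeta)=\sum_\ell f_\ell e^{-\ell\zeta}$ with countably many exponents $\ell\ge0$, put $|f|_\lambda=\sum|f_\ell|e^{-\ell\lambda}$ and $f(B)=\sum f_\ell e^{-\ell B}$. For a square matrix of such series, put $|F|_\lambda=\max_i\sum_j|F_{ij}|_\lambda$. This is a case of the Hille–Phillips calculus [9].

**Lemma 5.1.** *If $(C,\lambda)$ is a decay pair and $|F|_\lambda<\infty$, then $\|F(B)^k\|\le C|F|_\lambda^k$. Moreover, for $a>0$,*
$$|\coth(a\zeta)-1|_\lambda=|\tanh(a\zeta)-1|_\lambda=\coth(a\lambda)-1,\qquad|\operatorname{cosech}(a\zeta)|_\lambda=\operatorname{cosech}(a\lambda).$$

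*Proof.* The semigroup law gives $F(B)^k=(F^k)(B)$, and $|\cdot|_\lambda$ is submultiplicative. The identities follow from the geometric series in $e^{-a\zeta}$. ∎

### 5.1. The Hilbert space estimate

The cancellation in (5.2) below is of the kind used for regularization-robust preconditioners [14]. The comparison of $B$ with $B^*$ is in the spirit of Kato [10].

**Lemma 5.2.** *If $L$ is m-accretive on a Hilbert space and $R=L^*$, then $(1,\lambda_*)$ is a decay pair.*

*Proof.* The operator $\mathbb L$ is a bounded skew-adjoint perturbation of $\operatorname{diag}(L,L^*)$, so it is m-accretive. The mixed terms cancel in
$$\|\mathbb LX\|^2=\|Ly+\mu q\|^2+\|L^*q-\mu y\|^2=\mu^2\|X\|^2+\|Ly\|^2+\|L^*q\|^2.\tag{5.2}$$
The analogous identity holds for $\mathbb L^*$. Hence $\mathbb L$ is invertible.

Suppose first that $L$ is bounded. Applying (5.2) to $B^{-1}X$ gives $\mu\|B^{-1}X\|\le\|BX\|$, so
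$$\mu\|X\|^2=\mu\langle B^{-1}X,B^*X\rangle\le\|BX\|\,\|B^*X\|.$$
Consequently
$$\|(B+B^*)X\|^2=\|BX\|^2+\|B^*X\|^2+2\Re\langle\mathbb LX,X\rangle\ge2\mu\|X\|^2.$$
By (5.1), the self-adjoint operator $B+B^*$ is nonnegative. It follows that $B+B^*\ge\sqrt{2\mu}\,I=2\lambda_*I$, which gives $\|e^{-xB}\|\le e^{-\lambda_*x}$.

In general, replace $L$ by the bounded accretive operator $L(I+\varepsilon L)^{-1}$, whose adjoint is $L^*(I+\varepsilon L^*)^{-1}$. The resulting $\mathbb L_\varepsilon$ converge to $\mathbb L$ on its domain. By the Trotter–Kato theorem their contraction semigroups converge strongly. Dominated convergence in (5.1) carries the bound to the limit. ∎

This proves case (A). Indeed, on a uniform mesh $R=L^T$, and $L+L^T$ is diagonally dominant with positive diagonal.

**Corollary 5.3.** *In case (A), fix $\alpha$, $T$ and the mesh, if any. Let $f$ be a series independent of $\sigma$ and absolutely convergent for $\Re\zeta>0$. Suppose it has a least exponent $\ell_0$, with $f_{\ell_0}\ne0$. Then*
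$$\|f(B)\|\sim|f_{\ell_0}|e^{-\ell_0\lambda_*}\qquad(\sigma\to0).$$

*Proof.* Choose a unit vector $X=(\varphi,\mathrm i\varphi)$, with $\varphi\in C_c^\infty(0,T)$ in the continuous case. Then $\varepsilon=\|(\mathbb L-\mathrm i\mu)X\|=\|(L\varphi,\mathrm iR\varphi)\|$ is independent of $\sigma$. Put $\zeta_*=(1+\mathrm i)\lambda_*$, so that $\zeta_*^2=\mathrm i\mu$. By Lemma 5.2,
$$\|(B-\zeta_*)X\|=\|(B+\zeta_*)^{-1}(\mathbb L-\mathrm i\mu)X\|\le\frac{\varepsilon}{2\lambda_*}.$$
Duhamel's formula gives
$$\|e^{-xB}X-e^{-x\zeta_*}X\|\le\frac{\varepsilon x}{2\lambda_*}e^{-\lambda_*x}.$$
Hence $\|e^{-\ell_0B}\|\sim e^{-\ell_0\lambda_*}$. The remaining terms of $f(B)$ have norm at most $\sum_{\ell>\ell_0}|f_\ell|e^{-\ell\lambda_*}=o(e^{-\ell_0\lambda_*})$. ∎

### 5.2. The L1 scheme on an arbitrary mesh

On a nonuniform mesh $R\ne L^T$, and (5.2) is not available. From here to the end of Section 6, $\|\cdot\|$ is the maximum norm. For a real matrix, this operator norm can be computed on real vectors.

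Let $\mathcal M$ be the cone of real matrices with nonpositive off-diagonal entries and nonnegative row sums. For $M\in\mathcal M$ the matrices $e^{-tM}$ are substochastic, so
$$\|e^{-tM}\|\le1,\qquad\|(M+s)^{-1}\|\le1/\Re s\quad(\Re s>0).\tag{5.3}$$
Since $\omega$ decreases, $L,R\in\mathcal M$.

**Lemma 5.4.** *Let $0<\lambda<\sqrt\mu$. Suppose that $\mathbb L+\xi^2$ is invertible and $|\xi|\,\|(\mathbb L+\xi^2)^{-1}\|\le Q$ whenever $|\Im\xi|\le\lambda$. Then $\big(1+2Q\mu/\sqrt{\mu-\lambda^2},\ \lambda\big)$ is a decay pair.*

*Proof.* Put $A=\operatorname{diag}(L,R)+\mu$. Then $\|A-\mathbb L\|=2\mu$, and (5.1) and (5.3) give $\|e^{-x\sqrt A}\|\le e^{-x\sqrt\mu}$. Since $2\xi(\mathbb L+\xi^2)^{-1}=(\xi-\mathrm iB)^{-1}+(\xi+\mathrm iB)^{-1}$, and likewise for $A$, the residue theorem yields
$$e^{-xB}-e^{-x\sqrt A}=\frac1{\pi\mathrm i}\int_{\mathbb R}e^{\mathrm ix\xi}\,\xi\,(\mathbb L+\xi^2)^{-1}(A-\mathbb L)(A+\xi^2)^{-1}d\xi.$$
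Move the contour to $\xi=\eta+\mathrm i\lambda$. By (5.3), the integrand there has norm at most $2Q\mu e^{-\lambda x}/(\mu-\lambda^2+\eta^2)$. Integration in $\eta$ proves the claim. ∎

The sign pattern in the next proof is a nonuniform version of Kaluza's lemma and is known; see [12] and the related work [4]. We include the short argument.

**Lemma 5.5.** *The matrix $Z=L^{-1}$ is nonnegative, and $Z_{ij}\le Z_{lj}$ for $j\le l\le i$. For $0\le l<i\le n$ and every vector $u$, with $u_0=0$,*
$$\sum_{j>l}Z_{ij}\le\frac{(t_i-t_l)^\alpha}{\Gamma(1+\alpha)},\qquad|u_i-u_l|\le\frac{2(t_i-t_l)^\alpha}{\Gamma(1+\alpha)}\|Lu\|.\tag{5.4}$$

*Proof.* Forward substitution gives $Z\ge0$. For $j<m$, the ratio $g=a_{mj}/a_{m-1,j}$ is a weighted mean over $I_j$ of $((t_{m-1}-t)/(t_m-t))^\alpha$. It is therefore at most $1$ and nonincreasing in $j$.

Let $Lu=f$, where $f$ vanishes before index $j$, and put $v_m=u_m-u_{m-1}$. Subtracting $g$ times row $m-1$ from row $m>j$ gives
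$$a_{mm}v_m=f_m-gf_{m-1}+\sum_{l=j+1}^{m-1}(ga_{m-1,l}-a_{ml})v_l.$$
The coefficients in the sum are nonnegative. If $f$ is the $j$th unit vector, induction gives $v_m\le0$ for $m>j$, which is the monotonicity of the columns. If $f=\mathbf 1$ and $j=1$, it gives $v_m\ge0$. Thus $Z\mathbf 1$ is nondecreasing.

If $b(0)=0$, the Caputo derivative is
$$b(t)\omega(t)+\int_0^t\big(b(t)-b(t')\big)|\omega'(t-t')|\,dt'.$$
The function $b(t)=(t-t_l)_+^\alpha$ lies above its interpolant. Hence $(Lb)_m\ge\Gamma(1+\alpha)$ for $m>l$, while $(Lb)_m=0$ for $m\le l$. Applying $Z$ proves the first bound.

Finally, the numbers $Z_{ij}-Z_{lj}$, with $Z_{0j}=0$, are nonpositive for $j\le l$, equal $Z_{ij}$ for $j>l$, and have a nonnegative sum. Their absolute sum is thus at most $2\sum_{j>l}Z_{ij}$. ∎

Case (C) follows by an argument of collective compactness type [1].

**Lemma 5.6.** *Given $\alpha,T,\sigma$, there are $\tau_0>0$ and $C$ such that $(C,\lambda_*)$ is a decay pair on every mesh with $\max_j\tau_j\le\tau_0$.*

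*Proof.* We first show that, for $f\in C[0,T]$,
$$\max_j|(L^{-1}f)_j-I^\alpha f(t_j)|\to0\quad\text{as }\max_j\tau_j\to0.\tag{5.5}$$
By (5.4), $L^{-1}$ is uniformly bounded. If $f=t^{m-\alpha}$ with an integer $m\ge1$, then $I^\alpha f$ is a multiple of $t^m$. The derivatives of its interpolants converge uniformly, so $\|L(I^\alpha f)-f\|\to0$ and (5.5) holds. By the Weierstrass theorem, (5.5) extends to all $f$ vanishing near $0$. If $f$ is supported in $[0,\varepsilon]$, both terms in (5.5) are at most $\|f\|\varepsilon^\alpha/\Gamma(1+\alpha)$ in modulus, by Lemma 5.5. Splitting $f$ with a cutoff proves (5.5).

We now verify the hypothesis of Lemma 5.4 with $\lambda=\lambda_*$. Where $\Re\xi^2\ge2\mu$, it follows from
$$\|(\mathbb L+\xi^2)^{-1}\|\le(\Re\xi^2-\mu)^{-1},\qquad|\xi|^2\le\Re\xi^2+\mu.$$
The rest of the strip is bounded. Suppose there is no uniform resolvent bound there for fine meshes. Then there are meshes with steps tending to zero, points $\xi_m\to\xi$ in the strip, and unit vectors $X_m$ with $(\mathbb L+\xi_m^2)X_m\to0$.

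Interpolate the components of $X_m$ linearly, extending $y$ constantly on $I_{n+1}$ and $q$ constantly on $I_1$. By (5.4) and its time reversal, these functions are equicontinuous. A subsequence converges uniformly to some $(y,q)\ne0$. By (5.5) and its time reversal,
$$y=I^\alpha(-\xi^2y-\mu q),\qquad q=(I^\alpha)^*(-\xi^2q+\mu y).$$
Thus $z=-\xi^2$ is an eigenvalue of the time-continuous operator. Accretivity gives $\Re z\ge0$. Identity (5.2) gives $|z|>\mu$, since $L$ and $L^*$ are injective. But $|z|+\Re z=2(\Im\xi)^2\le\mu$, a contradiction. ∎

## 6. Mesh Grading

Call a mesh **log-concave** if the step ratios $\nu_j=\tau_{j+1}/\tau_j$ satisfy $\nu_1\ge\dots\ge\nu_n$, and put
$$\chi=\big(1+\max\{\nu_1,\nu_n^{-1}\}\big)^\alpha.$$
Both the property and $\chi$ are invariant under time reversal.

The one-sided graded mesh [17] is $t_j=T(j/(n+1))^\gamma$. The both-sided mesh [16], for odd $n$, is $t_j=\frac T2(2j/(n+1))^\gamma=T-t_{n+1-j}$ for $j\le(n+1)/2$. The usual exponent is $\gamma=(2-\alpha)/\alpha$, and $\gamma=1$ gives the uniform mesh.

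**Lemma 6.1.** *For $1\le\gamma\le2/\alpha$, both meshes are log-concave and have $\chi\le4$.*

*Proof.* We have $\tau_j=\int_{j-1}^j\Phi$, where $\Phi(x)$ is a multiple of $x^{\gamma-1}$ or of $\min(x,n+1-x)^{\gamma-1}$. Since $\log\Phi$ is concave, $\Phi(x+1)/\Phi(x)$ is nonincreasing. The ratio $\nu_j$ is a weighted mean of this function over $(j-1,j)$, so the mesh is log-concave. Also $1+\nu_1=t_2/t_1\le2^\gamma$ and $\nu_n^{-1}\le\nu_1$. ∎

A product of matrices in $\mathcal M$ need not belong to $\mathcal M$. The next lemma shows that $RL$ and $LR$ do. Its translation-invariant analogue is Vigon's theorem on Wiener–Hopf factors with decreasing jump densities [19].

**Lemma 6.2.** *On a log-concave mesh, $RL$ and $LR$ belong to $\mathcal M$. Moreover, $\mathbb L$ is accretive in the inner product with weights $\tau_m^\alpha$ on both components.*

*Proof.* Let $\psi$ be the piecewise linear map on $[0,t_n]$ with $\psi(t_j)=t_{j+1}$. Its slope on $I_j$ is $\nu_j$, so it is concave. For $j\le m<n$,
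$$a_{m+1,j+1}=\frac1{\tau_j}\int_{I_j}\omega\big(\psi(t_m)-\psi(t)\big)dt\le\nu_m^{-\alpha}a_{mj}.$$
Therefore, if $w_j,\dots,w_n\ge0$ satisfy $w_{m+1}\le\nu_m^\alpha w_m$, then
$$\sum_{m=j}^nw_mL_{mj}=\sum_{m=j}^nw_ma_{mj}-\sum_{m=j}^{n-1}w_{m+1}a_{m+1,j+1}\ge0.\tag{6.1}$$
Let $\phi_m$ denote the hat function at $t_m$.

*Entries of $RL$ above the diagonal.* Let $i<j$. For $m\ge j$, integration by parts gives
$$w_m:=-R_{im}=\int\phi_m(t)g(t)\,dt,\qquad g(t)=\frac{\alpha\,(t-t_i)^{-1-\alpha}}{\Gamma(1-\alpha)}.$$
For $t_i<t<t_n$ we have $\psi(t)\ge t$ and $\psi(t)-t_i\ge\psi(t)-\psi(t_i)\ge\psi'(t)(t-t_i)$. Hence
$$g(\psi(t))\,\psi'(t)\le\frac{\psi'(t)}{\max(1,\psi'(t))^{1+\alpha}}\,g(t)\le\psi'(t)^\alpha g(t).$$
For $m<n$ we have $\phi_{m+1}\circ\psi=\phi_m$, and $\psi'\le\nu_m$ on the support of $\phi_m$. A change of variables gives $w_{m+1}\le\nu_m^\alpha w_m$. By (6.1), $(RL)_{ij}\le0$.

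*Entries below the diagonal.* For $m>j$, the numbers $L_{mj}=\int\phi_j(t)\omega'(t_m-t)\,dt$ are nonpositive and nondecreasing in $m$. This remains true when the value $0$ is appended at $m=n+1$. Formula (2.2) for $R$ then gives $(RL)_{ij}\le0$ for $i>j$.

*Row sums.* The sequence $(L\mathbf 1)_m=a_{m1}$ is nonnegative and nonincreasing, so $RL\mathbf 1\ge0$. Thus $RL\in\mathcal M$, and time reversal gives $LR\in\mathcal M$.

*Accretivity.* Both $w_m=\tau_m^\alpha$ and $w_m=\tau_{m+1}^\alpha$ satisfy the hypothesis of (6.1), and time reversal exchanges these choices. So, with $W=\operatorname{diag}(\tau_m^\alpha)$, the matrices $WL,WR\in\mathcal M$ also have nonnegative column sums. Their symmetric parts are diagonally dominant, hence positive semidefinite. The coupling part of $\mathbb L$ is skew-adjoint in the same inner product. ∎

We next need an inequality of Landau–Kolmogorov type that mixes left and right derivatives.

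**Lemma 6.3.** *On a log-concave mesh, every real vector $v$ satisfies*
$$\|Rv\|^2\le\frac{64\chi}\pi\|v\|\,\|LRv\|,\qquad\|Lv\|^2\le\frac{64\chi}\pi\|v\|\,\|RLv\|.$$

*Proof.* By time reversal it suffices to prove the first inequality. Let $v\neq0$, $u=Rv$, $U=\|u\|$ and $M=\|Lu\|$. After a change of sign, $u_i=U$ for some $i$. Define $\ell$ by $\ell^\alpha=\Gamma(1+\alpha)U/(4M)$.

The indices $0\le j\le n$ with $|t_j-t_i|\le\ell$ form a block $l\le j<m$. On this block $u_j\ge U/2$, by (5.4). Since $u_0=0$, we have $l\ge1$. Since $\tau_{l+1}\le t_m-t_l$,
$$\ell<t_m-t_{l-1}\le(1+\nu_l^{-1})(t_m-t_l).$$
Thus $(t_m-t_l)^\alpha\ge\ell^\alpha/\chi$.

Consider the piecewise linear barrier
$$b(t)=\tfrac U2\,\Gamma(2-\alpha)(t_m-t_l)^{\alpha-1}(t_m-t)_+.$$
On the block, $(Rb)_j=\frac U2\big(\frac{t_m-t_j}{t_m-t_l}\big)^{1-\alpha}\le\frac U2$. So $z=v+\|v\|\mathbf 1-b$ satisfies $(Rz)_j\ge0$ for $l\le j<m$, and $z_j\ge0$ for $m\le j\le n$. Back substitution gives $z_l\ge0$. Therefore
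$$2\|v\|\ge b(t_l)\ge\frac{\Gamma(1+\alpha)\Gamma(2-\alpha)\,U^2}{8\chi M}.$$
Finally, log-convexity gives $\Gamma(1+\alpha)\Gamma(2-\alpha)\ge\Gamma(3/2)^2=\pi/4$. ∎

**Theorem 6.4.** *Let the mesh be log-concave and put $K=7\sqrt{\max(\chi,4)}$. Then every eigenvalue $z$ of $\mathbb L$ satisfies $\Re\sqrt z\ge\sigma^{-1/4}/\sqrt{2K}$, and*
$$\Big(25\sqrt K,\ \frac{\sigma^{-1/4}}{8\sqrt K}\Big)$$
*is a decay pair in the maximum norm. In particular, $(100,\sigma^{-1/4}/30)$ is a decay pair in case (B).*

*Proof.* For $s\ge0$ put $L_s=L+s$ and $R_s=R+s$. By Lemma 6.2, $L_sR_s-s^2=LR+s(L+R)\in\mathcal M$, and likewise for $R_sL_s$. Hence
$$G_1=(\mu^2+L_sR_s)^{-1},\qquad G_2=(\mu^2+R_sL_s)^{-1}$$
have norm at most $(\mu^2+s^2)^{-1}$. Direct multiplication shows that
$$(\mathbb L+s)^{-1}=\begin{pmatrix}R_sG_1&-\mu G_2\\\mu G_1&L_sG_2\end{pmatrix}.$$
We estimate the first block row; the second is symmetric.

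For $s=0$ we have $\|LRG_1\|=\|I-\mu^2G_1\|\le2$. Lemma 6.3 then gives
$$\|\mathbb L^{-1}\|\le\frac{1+\sqrt{128\chi/\pi}}\mu\le\frac K\mu.\tag{6.2}$$
Thus $|z|\ge\mu/K$, while $\Re z\ge0$ by Lemma 6.2. The eigenvalue bound follows from $2(\Re\sqrt z)^2=|z|+\Re z$.

For $s>0$ we use $R_sG_1=L_s^{-1}(I-\mu^2G_1)$ and obtain
$$\|(\mathbb L+s)^{-1}\|\le\frac1s\Big(1+\frac{\mu^2+\mu s}{\mu^2+s^2}\Big)\le\frac9{4s}.\tag{6.3}$$

Now let $\lambda=\frac18\sqrt{\mu/K}$ and $|\Im\xi|\le\lambda$. If $|\xi|\le6\lambda$, then $|\xi|^2\le9\mu/(16K)$. By (6.2) and a Neumann series, $\|(\mathbb L+\xi^2)^{-1}\|\le16K/(7\mu)$.

If $|\xi|\ge6\lambda$, take $s=|\xi|^2$. Then $|\xi^2-s|=2|\xi||\Im\xi|\le s/3$, and (6.3) gives $\|(\mathbb L+\xi^2)^{-1}\|\le9/|\xi|^2$.

Lemma 5.4 therefore applies with $Q=12\sqrt{K/\mu}$. Its constant is
$$1+24\sqrt K\,\big(1-\tfrac1{64K}\big)^{-1/2}\le25\sqrt K.$$
In case (B), Lemma 6.1 gives $K=14$. ∎

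It remains to restore $y_{n+1}$ and $q_0$. Their equations use (2.2) with $m=n+1$ and $i=0$, and contain no coupling term. Let $\widehat{\mathbb L}$ be the enlarged matrix. Up to scaling and ordering, it is the matrix of [16]. Put
$$\delta=\frac{\max(\tau_1,\tau_{n+1})^{-\alpha}}{\Gamma(2-\alpha)}.$$

**Lemma 6.5.** *If $(C,\lambda)$ is a decay pair for $\mathbb L$ in the maximum norm, then $\big(2C,\min\{\lambda,\sqrt{\delta/2}\}\big)$ is one for $\widehat{\mathbb L}$. No decay pair for $\widehat{\mathbb L}$ has exponent above $\sqrt\delta$.*

*Proof.* The matrix $\widehat{\mathbb L}$ is block triangular, with diagonal blocks $\mathbb L$, $a_{n+1,n+1}$ and $b_{01}$. The smaller of the two scalars is $\delta$, which proves the last assertion.

Let $\lambda'=\min\{\lambda,\sqrt{\delta/2}\}$, and apply $\exp(-x\widehat{\mathbb L}^{1/2})$ to a real unit vector. The interior components are bounded by $Ce^{-\lambda'x}$. With $a=a_{n+1,n+1}$, the off-diagonal entries in the row of $v=y_{n+1}$ have absolute sum at most $a$. Hence
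$$|-v''+av|\le aCe^{-\lambda'x},\qquad|v(0)|\le1,\qquad v(\infty)=0.$$
Since $2(a-\lambda'^2)\ge a$, the maximum principle gives $|v|\le2Ce^{-\lambda'x}$. The component $q_0$ is treated in the same way. ∎

**Remark 6.1.** In case (B), the quantity $\lambda$ of (1.1) therefore lies between $\min\{\sigma^{-1/4}/\sqrt{28},\sqrt\delta\}$ and $\sqrt\delta$. For fixed $T$ and $\alpha$, the number $\delta$ is of order $n^\alpha$ on the uniform and one-sided meshes, and of order $n^{2-\alpha}$ on the usual both-sided mesh. This is consistent with the saturation in $\sigma$ observed in [16] on the first two meshes. The cap $\sqrt\delta$ comes only from the two end values. They can instead be recovered from the interior values by two scalar elliptic solves.

## 7. Convergence of Dirichlet–Neumann Waveform Relaxation

Since $\mathbb L+s$ is injective for $s\ge0$, expansion in sines or cosines shows that each subdomain problem has at most one solution. The solution is given by the usual hyperbolic formulas in $B$. In continuous time these give strong solutions for interface data in the domain of $\mathbb L$, and the iteration extends to $L^2$ by continuity.

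**Theorem 7.1 (Convergence of DNWR).** *For every decay pair $(C,\lambda)$, in particular those of cases (A), (B) and (C),*
$$\|\Pi^{(k)}\|\le C\rho_{DN}(\lambda)^k\|\Pi^{(0)}\|,\qquad\rho_{DN}(\lambda)=\frac{\sqrt{\kappa_1}}{\sqrt{\kappa_1}+\sqrt{\kappa_2}}\,\frac{\cosh((h_2-h_1)\lambda)}{\sinh(h_1\lambda)\sinh(h_2\lambda)}.$$
*The same holds with the end values included, for any decay pair of $\widehat{\mathbb L}$.*

*In case (A) with $h_1\ne h_2$, the bound is asymptotically exact: with $k\ge1$ and all other data fixed,*
$$\lim_{\sigma\to0}\ \sup_{\Pi^{(0)}\ne0}\frac{\|\Pi^{(k)}\|}{\rho_{DN}(\lambda_*)^k\|\Pi^{(0)}\|}=1.\tag{7.1}$$

*Proof.* The Dirichlet step gives $\kappa_1X_1'(x_1)=\sqrt{\kappa_1}B\coth(h_1B)\Pi^{(k-1)}$. The Neumann step gives $X_2(x_1)=-r_1^{-1}\tanh(h_2B)\coth(h_1B)\Pi^{(k-1)}$. Hence $\Pi^{(k)}=F(B)\Pi^{(k-1)}$, where
$$F(\zeta)=\beta_1\big(1-\tanh(h_2\zeta)\coth(h_1\zeta)\big).$$
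Write each hyperbolic factor as $1$ plus its remainder. Lemma 5.1 gives
$$|F|_\lambda\le\beta_1\big(\coth(h_1\lambda)\coth(h_2\lambda)-1\big)=\rho_{DN}(\lambda),$$
and with it the estimate.

If $h_1\ne h_2$, the leading term of $F$ is $\pm2\beta_1e^{-2h\zeta}$, and $\rho_{DN}(\lambda_*)\sim2\beta_1e^{-2h\lambda_*}$. Corollary 5.3 applied to $F^k$ gives (7.1). ∎

## 8. Convergence of Neumann–Neumann Waveform Relaxation

For $1\le i<N$ define
$$d_i=\tfrac12\big(r_i+r_i^{-1}+r_{i+1}+r_{i-1}^{-1}\big),\qquad g_i=|r_{i+1}-r_i|+|r_i^{-1}-r_{i-1}^{-1}|,$$
omitting the summands that contain $r_0$ or $r_N$. The factor obtained in [16] is
$$\rho_{SM}(\lambda)=\operatorname{cosech}^2(h\lambda/2)\,\max_i\theta_id_i.$$
We improve it by retaining a cancellation between neighbouring interfaces. For the forward heat equation with constant coefficient, this cancellation is used in [5].

**Theorem 8.1 (Convergence of NNWR).** *Let $(C,\lambda)$ be a decay pair, in particular one of those in cases (A), (B) and (C).*

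*(i) NNWR satisfies $\|\Pi^{(k)}\|\le C\rho_{NN}(\lambda)^k\|\Pi^{(0)}\|$, where*
$$\rho_{NN}(\lambda)=\frac1{\sinh(h\lambda)}\max_i\theta_i\Big(g_i+\frac{4d_i}{e^{h\lambda}-1}\Big)<\rho_{SM}(\lambda).$$
*For constant $\kappa$ and every $N$,*
$$\rho_{NN}(\lambda)\le\frac2{(e^{h\lambda}-1)\sinh(h\lambda)}.\tag{8.1}$$

*(ii) For every $N$ and arbitrary $\kappa_i$, weighted NNWR satisfies*
$$\|\Pi^{(k)}\|\le C\left(\frac4{(e^{h\lambda}-1)\sinh(h\lambda)}\right)^k\|\Pi^{(0)}\|.$$

*(iii) In case (A), with constant $\kappa$, equal subdomains and $N\ge4k+2$, the limit (7.1) holds with $\rho_{NN}$ in place of $\rho_{DN}$.*

*Parts (i) and (ii) also hold with the end values included, for any decay pair of $\widehat{\mathbb L}$.*

*Proof.* We write $\zeta$ for $B$ and put $c_i=\coth(h_i\zeta)$, $s_i=\operatorname{cosech}(h_i\zeta)$. Let $\tilde c_i=c_i$ for $1<i<N$, and $\tilde c_i=\tanh(h_i\zeta)$ for $i=1,N$. With $\Pi_0=\Pi_N=J_0=J_N=0$, the subdomain solves give
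$$J_i=\zeta\big[\sqrt{\kappa_i}(c_i\Pi_i-s_i\Pi_{i-1})+\sqrt{\kappa_{i+1}}(c_{i+1}\Pi_i-s_{i+1}\Pi_{i+1})\big],$$
$$\Xi_i(x_i)=\frac{\tilde c_iJ_i+s_iJ_{i-1}}{\sqrt{\kappa_i}\,\zeta},\qquad\Xi_{i+1}(x_i)=\frac{\tilde c_{i+1}J_i+s_{i+1}J_{i+1}}{\sqrt{\kappa_{i+1}}\,\zeta}.$$
Let $\bar c=\coth(h\lambda)$ and $\bar s=\operatorname{cosech}(h\lambda)$. By Lemma 5.1, $|c_i-1|_\lambda$ and $|\tilde c_i-1|_\lambda$ are at most $\bar c-1$, and $|s_i|_\lambda\le\bar s$. We also use
$$\bar c^2-1=\bar s^2,\qquad\bar s+\bar c-1=\frac2{e^{h\lambda}-1},\qquad2\bar s(\bar s+\bar c)=\operatorname{cosech}^2(h\lambda/2).$$

(i) Since $c_i^2-s_i^2=1$, the iteration matrix is $F_{ij}=-\theta_iT_{ij}$. Its nonzero entries, for indices in $\{1,\dots,N-1\}$, are given by
$$
\begin{gathered}
T_{ii}=r_i(\tilde c_ic_{i+1}-1)+r_i^{-1}(\tilde c_{i+1}c_i-1),\\
T_{i,i+1}=s_{i+1}(r_{i+1}c_{i+2}-r_i\tilde c_i),\qquad T_{i,i+2}=-r_{i+1}s_{i+1}s_{i+2},\\
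T_{i,i-1}=s_i(r_{i-1}^{-1}c_{i-1}-r_i^{-1}\tilde c_{i+1}),\qquad T_{i,i-2}=-r_{i-1}^{-1}s_is_{i-1}.
\end{gathered}
$$
The entries $T_{ii}$ and $T_{i,i\pm2}$ contribute at most $2d_i\bar s^2$ to $\sum_j|T_{ij}|_\lambda$. For the other two, write
$$T_{i,i+1}=s_{i+1}\big[(r_{i+1}-r_i)+r_{i+1}(c_{i+2}-1)-r_i(\tilde c_i-1)\big],$$
and similarly for $T_{i,i-1}$. Together they contribute at most $g_i\bar s+2d_i\bar s(\bar c-1)$. Thus
$$|F|_\lambda\le\max_i\theta_i\bar s\big(g_i+2d_i(\bar s+\bar c-1)\big)=\rho_{NN}(\lambda),$$
and Lemma 5.1 gives the estimate.

Replacing $g_i$ by $2d_i$ turns this expression into $\rho_{SM}(\lambda)$. Since $g_i<2d_i$, the improvement is strict. For constant $\kappa$ we have $g_i=0$, $\theta_i=\frac14$ and $d_i\le2$, which gives (8.1).

(ii) Let $D=\operatorname{diag}(\beta_ic_i+(1-\beta_i)c_{i+1})$, and define $\tilde D$ in the same way from the $\tilde c_i$. Let $E$ have the nonzero entries $E_{i,i-1}=\beta_is_i$ and $E_{i,i+1}=(1-\beta_i)s_{i+1}$. Then $J_i=\zeta(\sqrt{\kappa_i}+\sqrt{\kappa_{i+1}})V_i$, where $V=(D-E)\Pi$. The weighted Neumann solves give
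$$\Xi_i(x_i)=\tilde c_iV_i+s_iV_{i-1},\qquad\Xi_{i+1}(x_i)=\tilde c_{i+1}V_i+s_{i+1}V_{i+1}.$$
The iteration matrix is therefore
$$F=I-(\tilde D+E)(D-E)=(I-\tilde DD)+E^2+(\tilde D-I)E-E(D-I).$$
It satisfies $|F|_\lambda\le2\bar s^2+2\bar s(\bar c-1)$, which is the stated factor.

(iii) In rows $3\le i\le N-3$, the matrix $F$ has the stencil $\frac14\operatorname{cosech}^2(h\zeta)\,(1,0,-2,0,1)$. Take $\Pi_j^{(0)}=\cos\big(\frac\pi2(j-2k-1)\big)X$. Since $N\ge4k+2$, only these rows are used in computing
$$\Pi^{(k)}_{2k+1}=(-1)^k\operatorname{cosech}^{2k}(hB)X.$$
By Corollary 5.3, the operator on the right has norm asymptotic to $4^ke^{-2kh\lambda_*}$. The upper bound from (8.1) has the same asymptotics. ∎

**Remark 8.1.** In case (A), NNWR with constant $\kappa$ converges whenever $h\lambda_*\ge1$, that is, $\sigma\le h^4/4$. Weighted NNWR converges for arbitrary coefficient jumps whenever $h\lambda_*\ge4/3$. Neither condition involves $N$, $T$ or $\alpha$. For constant $\kappa$, $\sigma=10^{-6}$ and $h=1/2$, formula (8.1) gives about $7.8\cdot10^{-10}$, whereas $\rho_{SM}(\lambda_*)\approx2.8\cdot10^{-5}$ for $N\ge4$.

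**Remark 8.2.** For constant $\kappa$, the upper bounds of case (A) hold unchanged in any dimension for slabs $\Omega_i\times\Omega'$, with $\Omega'$ bounded and homogeneous lateral Dirichlet conditions. Expand in the Dirichlet eigenfunctions of $\Omega'$, with eigenvalues $\Lambda_m$. This replaces $L$ by the m-accretive operator $\bigoplus_m(L+\kappa\Lambda_m)$, to which Lemma 5.2 applies.

## 9. Conclusions

Both algorithms are controlled by one estimate, the decay of $e^{-x\sqrt{\mathbb L}}$. Proving it directly removes the diagonalizability hypothesis of [16]. In cases (A) and (B) it gives convergence factors that are exponentially small in $h\sigma^{-1/4}$, uniformly in the fractional order, the horizon and the number of time steps.

The exponent is optimal in case (A). The constants in case (B) are not optimized. On nonuniform meshes we obtain the exponent $(4\sigma)^{-1/4}$ only for sufficiently small steps, with a prefactor that may depend on $\alpha$, $T$ and $\sigma$.

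## References

1. P. M. Anselone, *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*, Prentice-Hall, 1971.
2. P. Birken, M. J. Gander, N. Kotarsky and L.-D. Lu, *Dirichlet–Neumann waveform relaxation for heterogeneous heat equations: continuous and time-discrete $L^2$ analysis*, arXiv:2606.29987.
3. G. Ciaramella, L. Halpern and L. Mechelli, *Convergence analysis and optimization of a Robin Schwarz waveform relaxation method for time-periodic parabolic optimal control problems*, J. Comput. Phys. 496 (2024), 112572.
4. Y. Feng and L. Li, *On the completely positive kernels for nonuniform meshes*, arXiv:2310.00972.
5. M. J. Gander, F. Kwok and B. C. Mandal, *Dirichlet–Neumann and Neumann–Neumann waveform relaxation algorithms for parabolic problems*, Electron. Trans. Numer. Anal. 45 (2016), 424–456.
6. M. J. Gander, F. Kwok and B. C. Mandal, *Convergence of substructuring methods for elliptic optimal control problems*, in Domain Decomposition Methods in Science and Engineering XXIV, Springer, 291–300.
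7. M. J. Gander and L.-D. Lu, *New time domain decomposition methods for parabolic optimal control problems I, II*, arXiv:2308.12907 and arXiv:2401.15522.
8. S. Göttlich, M. Schaller and K. Worthmann, *Perturbations in PDE-constrained optimal control decay exponentially in space*, ESAIM Control Optim. Calc. Var. (2025).
9. E. Hille and R. S. Phillips, *Functional Analysis and Semi-Groups*, AMS, 1957.
10. T. Kato, *Fractional powers of dissipative operators*, J. Math. Soc. Japan 13 (1961), 246–274.
11. G. Leugering, V. Mehandiratta and M. Mehra, *Non-overlapping domain decomposition for 1D optimal control problems governed by time-fractional diffusion equations on coupled domains: optimality system and virtual controls*, Fractal Fract. 8 (2024), 129.
12. H.-L. Liao, T. Tang and T. Zhou, *Positive definiteness of real quadratic forms resulting from the variable-step approximation of convolution operators*, arXiv:2011.13383.
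13. G. M. Mophou, *Optimal control of fractional diffusion equation*, Comput. Math. Appl. 61 (2011), 68–78.
14. J. W. Pearson, M. Stoll and A. J. Wathen, *Regularization-robust preconditioners for time-dependent PDE-constrained optimization problems*, SIAM J. Matrix Anal. Appl. 33 (2012), 1126–1152.
15. S. Sana and B. C. Mandal, *Dirichlet–Neumann and Neumann–Neumann waveform relaxation algorithms for heterogeneous sub-diffusion and diffusion-wave equations*, Comput. Math. Appl. 150 (2023), 102–124.
16. S. Sana and B. C. Mandal, *Optimal control of a subdiffusion model using Neumann–Neumann and Dirichlet–Neumann waveform relaxation algorithms*, arXiv:2404.13283.
17. M. Stynes, E. O'Riordan and J. L. Gracia, *Error analysis of a finite difference method on graded meshes for a time-fractional diffusion equation*, SIAM J. Numer. Anal. 55 (2017), 1057–1079.
18. A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.
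19. V. Vigon, *Simplifiez vos Lévy en titillant la factorisation de Wiener–Hopf*, thesis, INSA de Rouen, 2002.
20. K. Yosida, *Functional Analysis*, 6th ed., Springer, 1980.
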